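\documentclass[10pt]{amsart}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\PYP}{\mathtt{PYP}}
\newcommand{\EPM}{\mathtt{EPM}}
\newcommand{\Poi}{\mathtt{Poisson}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Minimum cuts in hierarchical species sampling models]{Minimum cuts and the probability of few clusters in hierarchical species sampling models}
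\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\K_N$ be the number of clusters in a sample of size $N$ from a hierarchical Pitman-Yor process indexed by a fixed finite rooted tree. We ask how likely it is that $\K_N$ falls far below its typical size, and which part of the hierarchy is then responsible. The answers are given by minimum cuts of the tree, for explicit vertex capacities. For every choice of the parameters, we determine $P(\K_N\le k)$ up to constant factors, uniformly in $k$ and in the group sizes, and we deduce large deviation principles. When all discounts are positive and the groups grow proportionally, we obtain exact asymptotics for fixed or polynomially growing $k$ below the typical order. Conditionally on such an event, the rescaled logarithmic deficits of the latent cluster counts become uniform on a polytope. With a Dirichlet process at the root, the rate function has an affine piece whenever some nonempty minimum cut is cheaper than the root. For two levels, this corrects a rate function of Favaro, Feng and Paguyo when the top concentration parameter is large.
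\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{Sec:Intro}

\subsection{Species Sampling Models}

Fix a {\em discount} $\alpha\in[0,1)$, a {\em concentration} $\theta>-\alpha$, and a distribution $\nu$ on a Polish space. The {\em Pitman-Yor process} $\PYP(\alpha,\theta,\nu)$ is the random probability measure whose weights follow the two-parameter Poisson-Dirichlet distribution, and whose atoms are drawn independently from $\nu$ \cite{PY97}. The case $\alpha=0$ is the Dirichlet process. If $\nu$ is diffuse, the ties in a sample of size $n$ define a random partition of $[n]=\{1,\dots,n\}$ into {\em clusters}. Its law is the {\em Ewens-Pitman sampling model} $\EPM(\alpha,\theta)$, under which a given partition with cluster sizes $n_1,\dots,n_k$ has probability
\begin{equation}\label{EPPF}
\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{(\theta+1)^{(n-1)}}\prod_{j=1}^k(1-\alpha)^{(n_j-1)},
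\end{equation}
where $(x)^{(n)}=x(x+1)\cdots(x+n-1)$.

The number $K_n$ of clusters grows like $\theta\log n$ when $\alpha=0$. When $\alpha>0$,
\begin{equation}\label{diversity}
K_n/n^\alpha\to S_{\alpha,\theta}
\end{equation}
almost surely and in $L^p$ for all $p\ge1$, and $S_{\alpha,\theta}$ has a positive density on $(0,\infty)$ \cite[Theorem 3.8]{Pit06}. Large and moderate deviation principles for $K_n$ are proved in \cite{FH98,FFG18}, and precise upper tail asymptotics in \cite{PZ25}.

\subsection{Hierarchical Species Sampling Models}

Let $T$ be a finite tree with root $o$, and let $\ch(v)$ be the set of children of $v$. We write $u\preceq v$ if $u$ lies on the path from $o$ to $v$, and $u\prec v$ if in addition $u\ne v$. The root is drawn at the top. Each vertex carries parameters $\alpha_v\in[0,1)$ and $\theta_v>-\alpha_v$. For diffuse $\nu$, the {\em hierarchical Pitman-Yor process} on $T$ \cite{Teh06,TJBB06} is generated from the root downwards by
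\[
\Xi_o\sim\PYP(\alpha_o,\theta_o,\nu),\qquad \Xi_u\mid\Xi_v\sim\PYP(\alpha_u,\theta_u,\Xi_v),\quad u\in\ch(v),
\]
with conditionally independent draws. Given these measures, we take independent observations $X_{v,1},\dots,X_{v,N_v}$ from each $\Xi_v$. Here $N_v\ge0$, with $N_v\ge1$ at the leaves. Let $\K_N$ be the number of distinct values among all $N=\sum_vN_v$ observations.

In the {\em two-level model}, the root has parameters $(\alpha,\theta_0)$ and no observations, and its $d$ children are leaves with parameters $(\beta,\theta)$ and sample sizes $N_1,\dots,N_d$.

\subsection{Main Results}

For the two-level model, the distribution and growth of $\K_N$ were found in \cite{CLOP19,BCR20}. Favaro, Feng and Paguyo \cite{FFP25} proved Gaussian fluctuations, laws of the iterated logarithm and large deviation principles, and Yao \cite{Yao26} proved moderate deviation principles. For $\alpha>0$, these deviation results concern samples with too many clusters. If also $\beta>0$, their rate functions do not involve $\theta_0$, $\theta$ or $d$.

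We consider samples with too few clusters. Such a sample can arise in several ways: the groups may produce few latent clusters, or they may produce the usual number and have them merged higher up. Which explanation prevails, and at what cost? To our knowledge, this question has not been studied. The answer depends on the numbers
\begin{equation}\label{capacity}
\sigma_v=\prod_{o\prec u\preceq v}\alpha_u,\qquad C_v=\frac{\theta_v+\alpha_v}{\sigma_v},
\end{equation}
where $\sigma_o=1$ and the {\em capacity} $C_v$ is defined when $\sigma_v>0$. The loss of clusters takes place on sets of vertices of least total capacity that separate the observations from the root. For a fixed tree and fixed parameters, we prove:
\begin{itemize}
\item for all parameter values, a formula for $P(\K_N\le k)$ up to constant factors, uniform in $k$ and in the sample sizes (Theorem \ref{Thm:Uniform});
\item for positive discounts, proportionally growing samples, and $k$ fixed or a power of $N$ below the typical order, the asymptotics $P(\K_N\le k)\sim AN^{-J}(\log N)^m$ with explicit $J$ and $m$, and a conditional limit law that is uniform on an $m$-dimensional polytope (Theorem \ref{Thm:Exact});
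\item in the same setting with fixed $k\ge2$, that the highest minimum cut can be read from the ties in the conditioned sample (Theorem \ref{Thm:Visible});
\item for two levels with $\beta>0$ and proportionally growing samples, the constants for $P(\K_N=1)$, with a phase transition at $\theta_0+\alpha=d(1+\theta/\beta)$ (Proposition \ref{Prop:TwoLevel});
\item large deviation principles for $\log\K_N$ if $\alpha_o>0$ and for $\K_N$ if $\alpha_o=0$, under a growth condition that includes proportionally growing samples (Theorem \ref{Thm:LDP}).
\end{itemize}
The last result shows that the Poisson rate function stated in \cite[Theorem 5.3(2)]{FFP25}, for $\alpha=0<\beta$, is correct if and only if $\theta_0\le d(1+\theta/\beta)$. Corollary \ref{Cor:Correction} gives the rate function for all $\theta_0$.

Our starting point is the random index representation of \cite{CLOP19,FFP25}. Several features of the answer have counterparts elsewhere. Cuts govern shortest paths with exponential edge lengths \cite{Kul86}, and linear programs govern the joint tails of products of regularly varying variables \cite{JD18}. Logarithmic factors counted by faces of a polyhedron are classical in the asymptotics of integrals \cite{Var76}. A trichotomy like that of Proposition \ref{Prop:TwoLevel} holds for harmonic moments of branching processes \cite{NV03}.

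\subsection{Outline}

Section \ref{Sec:Prelims} defines the cuts and collects the single-level estimates. The uniform estimate is proved in Section \ref{Sec:Uniform}, the exact asymptotics and conditional limits in Section \ref{Sec:Exact}, and the large deviation principles in Section \ref{Sec:LDP}. Section \ref{Sec:Final} discusses what remains open.

\section{Preliminaries}\label{Sec:Prelims}

\subsection{Notation and Definitions}

The letter $B$ denotes a positive constant that may change from line to line, and $f\asymp g$ means $B^{-1}g\le f\le Bg$. In Sections \ref{Sec:Prelims} and \ref{Sec:Uniform}, constants depend only on the tree and its parameters. We write $x\vee y=\max\{x,y\}$ and $x^+=x\vee0$.

The typical orders of the latent counts are defined from the leaves upwards by
\[
\bar\xi_v=\max\big(\{N_v\}\cup\{\bar Y_u:u\in\ch(v)\}\big),\qquad
\bar Y_v=\begin{cases}\bar\xi_v^{\,\alpha_v}&\text{if }\alpha_v>0,\\ 1+\log\bar\xi_v&\text{if }\alpha_v=0.\end{cases}
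\]
Let $T_+=\{v:\sigma_v>0\}$ and $\ch_+(v)=\ch(v)\cap T_+$. The {\em height} of $v\in T_+$ is
\[
t_v=\sigma_v\log\max\big(\{1,N_v\}\cup\{\bar Y_u:u\in\ch(v),\ \alpha_u=0\}\big).
\]
If all discounts are positive, then $T_+=T$ and $t_v=\sigma_v\log(1\vee N_v)$. In general, induction gives $\log\bar\xi_o=\max_{v\in T_+}t_v$.

A {\em cut at level} $s\ge0$ is a subset of $T_+$ that meets the path from $o$ to $v$ whenever $t_v>s$. Its capacity is the sum of the $C_u$ over its vertices. Let $\kappa(s)$ be the least capacity of such a cut, and let $\kappa_v(s)$ be the same quantity for the subtree of $T_+$ rooted at $v$. Then $\kappa=\kappa_o$, and
\begin{equation}\label{recursion}
\kappa_v(s)=\min\{C_v,\tilde\kappa_v(s)\},\qquad
\tilde\kappa_v(s)=\begin{cases}\infty&\text{if }s<t_v,\\ \sum_{u\in\ch_+(v)}\kappa_u(s)&\text{if }s\ge t_v.\end{cases}
\end{equation}
These are nonincreasing, right-continuous step functions that vanish for $s\ge\max_ut_u$.

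We call $v$ {\em tied at level} $s$ if $\tilde\kappa_v(s)=C_v$ and $\tilde\kappa_u(s)\le C_u$ for all $u\prec v$. In words, $v$ lies in a minimum cut and can be replaced there, at no cost, by vertices below it. Let $\ell_v(s)$ be the Lebesgue measure of the set of levels $r\ge s$ at which $v$ is tied, and put
\begin{equation}\label{Psi}
\Psi(s)=\exp\Big(-\int_s^\infty\kappa(r)\,dr\Big)\prod_{v\in T_+}\big(1+\ell_v(s)\big),\qquad s\ge0.
\end{equation}
When the heights are replaced by other nonnegative numbers $a=(a_v)$, we write $\kappa^a$ and $\kappa^a_v$ for the resulting functions, and we set
\begin{equation}\label{J}
\bar a=\max_va_v,\qquad J(y)=\int_y^\infty\kappa^a(s)\,ds.
\end{equation}
The function $J$ is convex and piecewise linear. It decreases strictly on $[0,\bar a]$ and vanishes on $[\bar a,\infty)$.

\subsection{Random Index Representation}

Place a restaurant at each vertex $v$, equipped with an infinite $\EPM(\alpha_v,\theta_v)$ partition, independently over $v$. Let $K^v_n$ be the number of blocks of this partition that meet $[n]$. The customers of $v$ are its own $N_v$ observations and the occupied tables of its children, listed by a fixed rule. They are seated according to the partition. Thus the numbers $\xi_v$ of customers and $Y_v$ of tables satisfy
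\begin{equation}\label{RandomIndex}
\xi_v=N_v+\sum_{u\in\ch(v)}Y_u,\qquad Y_v=K^v_{\xi_v},\qquad \K_N=Y_o.
\end{equation}
Two observations are equal exactly when they lead to the same table at the root.

To see that this construction has the right law, note that a sample from a Pitman-Yor process can be generated by labelling the blocks of an Ewens-Pitman partition with independent draws from the base measure. Apply this from the leaves upwards. At the root the labels are distinct, since $\nu$ is diffuse. This is the Chinese restaurant franchise of \cite{Teh06,TJBB06}; for two levels, \eqref{RandomIndex} is \cite[Proposition 2.1]{FFP25}.

\subsection{Auxiliary Results}

We need three lemmas. The first two concern a single level and use standard arguments, which we include because uniformity matters later. Write $F_n(x)=P(K_n\le x)$. For $\alpha>0$, put
\[
c=1+\frac\theta\alpha,\quad g=\frac{\Gamma(1+\theta)}{\Gamma(1-\alpha)},\quad
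b_k=\frac{(c)^{(k-1)}}{(k-1)!},\quad
\bar b_k=\sum_{j\le k}b_j=\frac{(c+1)^{(k-1)}}{(k-1)!}\sim\frac{k^c}{\Gamma(c+1)}.
\]

\begin{lemma}\label{Lem:Single}
\begin{enumerate}
\item If $\alpha>0$, then $F_n(k)\sim g\,\bar b_k\,n^{-\alpha c}$ as $k/n^\alpha\to0$, for integers $k\ge1$. Moreover, $F_n(x)\asymp\min\{1,(x/n^\alpha)^c\}$ uniformly in $n\ge1$ and real $x\ge1$.
\item If $\alpha=0$, then $F_n(k)\asymp P(\Poi(\theta\log n)<k)$ uniformly in integers $n,k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Case (1).} Let $W_k$ be a sum of $k$ independent variables with the Sibuya law $p_\alpha(j)=\alpha(1-\alpha)^{(j-1)}/j!$, whose generating function is $\phi(z)=1-(1-z)^\alpha$. Summing \eqref{EPPF} gives the known formula (see, for example, \cite[Lemma 2.1]{PZ25})
\[
P(K_n=k)=\frac{(n-1)!}{(\theta+1)^{(n-1)}}\,b_k\,\frac{n}{\alpha k}P(W_k=n).
\]
Since $(\phi^k)'/(\alpha k)=(\phi^{k-1}-\phi^k)/(1-z)$, we have
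\begin{equation}\label{renewal}
\frac{n}{\alpha k}P(W_k=n)=P(W_k\ge n)-P(W_{k-1}\ge n).
\end{equation}
Put $\bar p_n=P(W_1\ge n)\sim n^{-\alpha}/\Gamma(1-\alpha)$. We use the single big jump estimate (compare \cite{Hey68})
\begin{equation}\label{bigjump}
P(W_j\ge n)\sim j\bar p_n\qquad\text{as }j/n^\alpha\to0.
\end{equation}
The lower bound follows from $P(W_j\ge n)\ge1-(1-\bar p_n)^j$. For the upper bound, suppose that $W_j\ge n$ and no summand exceeds $(1-\epsilon)n$. Then the products of ordered pairs of distinct summands add up to at least $\epsilon n^2$. By Markov's inequality,
\[
P(W_j\ge n)\le jP(W_1>(1-\epsilon)n)+\frac{j^2(\E\min\{W_1,n\})^2}{\epsilon n^2}.
\]
The last term is at most $B(j/n^\alpha)^2/\epsilon$, which proves \eqref{bigjump}.

Let $\delta_j=P(W_j\ge n)-j\bar p_n$. Summation by parts gives
\[
\frac{(\theta+1)^{(n-1)}}{(n-1)!}F_n(k)=\bar p_n\bar b_k+b_k\delta_k+\sum_{j<k}(b_j-b_{j+1})\delta_j.
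\]
We have $j|b_j-b_{j+1}|=|c-1|b_j$ and $kb_k\le B\bar b_k$. Hence, by \eqref{bigjump}, the last two terms are $o(\bar p_n\bar b_k)$. Since $(n-1)!/(\theta+1)^{(n-1)}\sim\Gamma(1+\theta)n^{-\theta}$, the first assertion follows. It implies the second for $x\le\delta n^\alpha$, with $\delta$ a small constant. For larger $x$, we have $F_n(x)\ge F_n(1\vee\delta n^\alpha)\ge B^{-1}$.

{\em Case (2).} Here $K_n-1$ is a sum of independent Bernoulli variables with means $\theta/(\theta+i)$, $1\le i<n$. Put $\lambda=\sum_{i<n}\log(1+\theta/i)$ and $\lambda'=\sum_{i<n}\theta/i$. The sum is stochastically dominated by $\Poi(\lambda)$, and
\[
P(K_n-1=j)=e^{-\lambda}\sum_{i_1<\dots<i_j<n}\frac{\theta^j}{i_1\cdots i_j}\le e^{\lambda'-\lambda}P(\Poi(\lambda')=j).
\]
Both $\lambda$ and $\lambda'$ equal $\theta\log n+O(1)$. Raising a Poisson mean by $h\ge0$ multiplies the distribution function by a factor in $[e^{-h},1]$, so the claim follows.
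\end{proof}

For $\alpha>0$ and $q\in(0,1)$, let $Q_n(q)=\min\{k:F_n(k)\ge q\}$. Let $Q$ be the quantile function of $S_{\alpha,\theta}$, an increasing homeomorphism from $(0,1)$ onto $(0,\infty)$.

\begin{lemma}\label{Lem:Quantile}
Let $\alpha>0$. Then $Q_n(q)\ge B^{-1}q^{1/c}n^\alpha$ for all $n$ and $q$. Moreover, as $n\to\infty$:
\begin{enumerate}
\item if $q$ is fixed, then $Q_n(q)\sim Q(q)n^\alpha$;
\item if $q\to0$ and $qn^{\alpha c}\to\infty$, then $Q_n(q)\sim(\Gamma(c+1)q/g)^{1/c}n^\alpha$;
\item if $qn^{\alpha c}\to\omega\in(0,\infty)\setminus\{g\bar b_j:j\ge1\}$, then eventually $Q_n(q)=\min\{j:g\bar b_j>\omega\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality follows from $q\le F_n(Q_n(q))$ and Lemma \ref{Lem:Single}. Part (1) follows from \eqref{diversity}. For (2), Lemma \ref{Lem:Single} shows that $F_n$, evaluated at $1\pm\epsilon$ times the stated expression, is asymptotic to $(1\pm\epsilon)^cq$. For (3), use $n^{\alpha c}F_n(j)\to g\bar b_j$.
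\end{proof}

The third lemma explains why vertices outside $T_+$ never appear in a cut.

\begin{lemma}\label{Lem:Moments}
Uniformly in the sample sizes, $\xi_v/\bar\xi_v$ and $Y_v/\bar Y_v$ have bounded moments of every positive order and of some negative order. If $\alpha_v=0$, then $Y_v/\bar Y_v$ has bounded moments of every real order.
\end{lemma}

\begin{proof}
We use induction from the leaves. The claim for $\xi_v$ follows from the claim for the children, because $\xi_v/\bar\xi_v$ is at most $1+\sum_{u\in\ch(v)}Y_u/\bar Y_u$, and at least the smallest term of this sum.

If $\alpha_v>0$, then $K^v_n/n^{\alpha_v}$ has bounded moments of all orders greater than $-(1+\theta_v/\alpha_v)$, by \eqref{diversity} and Lemma \ref{Lem:Single}. Conditioning on $\xi_v$ gives the claim for $Y_v$.

If $\alpha_v=0$, then $K^v_n/(1+\log n)$ has bounded moments of all real orders. For positive orders, use the Poisson domination above. For negative orders, use $K_n^v\ge1$ and the fact that $P(K^v_n\le\frac12\theta_v\log n)$ decays like a power of $n$ or faster, by Lemma \ref{Lem:Single}. Finally, both $(1+\log\xi_v)/(1+\log\bar\xi_v)$ and its reciprocal are at most $1+|\log(\xi_v/\bar\xi_v)|$, which has bounded moments of all positive orders.
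\end{proof}

\section{Uniform Estimates for the Lower Tail}\label{Sec:Uniform}

We show that the function $\Psi$ in \eqref{Psi} describes the whole lower tail of $\K_N$. No relation between the sample sizes is assumed.

\begin{theorem}\label{Thm:Uniform}
Fix a finite rooted tree and its parameters. Uniformly in the sample sizes and in the integer $k\ge1$, the following hold.
\begin{enumerate}
\item If $\alpha_o>0$, then $P(\K_N\le k)\asymp\Psi(\alpha_o^{-1}\log k)$.
\item If $\alpha_o=0$, then $P(\K_N\le k)\asymp\E\Psi(G_{k-1})$, where $G_j$ is a sum of $j$ independent exponential variables of rate $\theta_o$, and $G_0=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $v\in T_+$ and $s\ge0$, define
\begin{equation}\label{Theta}
\Theta_v(s)=\E\min\{1,e^{C_v(s-\sigma_v\log\xi_v)}\}=\int_s^\infty C_ve^{-C_v(r-s)}P(\sigma_v\log\xi_v\le r)\,dr.
\end{equation}
If $\alpha_v>0$, write $\sigma'_v=\sigma_v/\alpha_v$ and $c_v=1+\theta_v/\alpha_v=C_v\sigma'_v$. Note that $\sigma'_u=\sigma_v$ for $u\in\ch_+(v)$. Conditioning on $\xi_v$ and using Lemma \ref{Lem:Single}(1), we obtain
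\begin{equation}\label{YTheta}
P(\sigma'_v\log Y_v\le s)\asymp\Theta_v(s),\qquad s\ge0.
\end{equation}
If $\alpha_o=0$, Lemma \ref{Lem:Single}(2) gives $P(\K_N\le k)\asymp P(G_k>\log\xi_o)=\E\Theta_o(G_{k-1})$, with $G_k$ independent of $\xi_o$. In both cases it suffices to prove that $\Theta_o\asymp\Psi$.

{\em Step 1: a recursion.} Fix $v\in T_+$, and let $\Phi=\prod_{u\in\ch_+(v)}\Theta_u$, a nondecreasing function. We claim that
\begin{equation}\label{ThetaRec}
\Theta_v(s)\asymp\int_{s\vee t_v}^\infty e^{-C_v(r-s)}\Phi(r)\,dr.
\end{equation}
By \eqref{RandomIndex}, $\xi_v$ is a sum of at most $|T|$ independent nonnegative terms. By Lemma \ref{Lem:Moments}, each child $u$ with $\alpha_u=0$ satisfies $Y_u\le B\bar Y_u$ with probability at least $1/2$. Together with \eqref{YTheta}, this gives a constant $b\ge0$ such that
\[
P(\sigma_v\log\xi_v\le r+b)\ge B^{-1}\Phi(r),\qquad r\ge t_v.
\]
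A shift of the variable in \eqref{Theta} proves the lower bound in \eqref{ThetaRec}.

In the other direction,
\[
P(\sigma_v\log\xi_v\le r)\le Be^{-(C_v+1)(t_v-r)^+}\Phi(r),\qquad r\ge0.
\]
The factor $\Phi(r)$ comes from \eqref{YTheta}. For the other factor, let $r<t_v$. If $t_v=\sigma_v\log N_v$, the probability is zero. Otherwise $t_v=\sigma_v\log\bar Y_u$ for a child with $\alpha_u=0$, and we apply Markov's inequality to $(Y_u/\bar Y_u)^{-\sigma_v(C_v+1)}$. When $s<t_v$, the range $[s,t_v)$ therefore contributes at most $Be^{-C_v(t_v-s)}\Phi(t_v)$ to \eqref{Theta}. Since $\Phi$ is nondecreasing, this is bounded by a constant times the right side of \eqref{ThetaRec}. The claim follows.

{\em Step 2: solving the recursion.} All vertices in this step belong to $T_+$. Put
\[
\underline s_v=\min\{s\ge0:\tilde\kappa_v(s)\le C_v\},\qquad \overline s_v=\min\{s\ge0:\tilde\kappa_v(s)<C_v\},
\]
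so that $\tilde\kappa_v=C_v$ exactly on $[\underline s_v,\overline s_v)$. We prove by induction from the leaves that
\begin{equation}\label{Induction}
\Theta_v(s)\asymp e^{-\int_s^\infty\kappa_v}R_v(s),\qquad
R_v(s)=\prod_{u\succeq v}\Big(1+\big(\overline s_u-(s\vee\max_{v\preceq u'\preceq u}\underline s_{u'})\big)^+\Big).
\end{equation}
For $v=o$, the factor indexed by $u$ is $1+\ell_u(s)$, so \eqref{Induction} gives $\Theta_o\asymp\Psi$.

Assume \eqref{Induction} for the children of $v$, and let $R=\prod_{u\in\ch_+(v)}R_u$. By \eqref{recursion} and \eqref{ThetaRec},
\begin{equation}\label{Laplace}
e^{\int_s^\infty\kappa_v}\Theta_v(s)\asymp\int_s^\infty e^{-D(r)}R(r)\,dr,\qquad
D(r)=\int_s^r(C_v-\tilde\kappa_v)^++\int_r^\infty(\tilde\kappa_v-C_v)^+,
\end{equation}
where $D(r)=\infty$ for $r<t_v$. Let $r_0=s\vee\underline s_v$ and $r_1=s\vee\overline s_v$. Then $R_v(s)=(1+r_1-r_0)R(r_0)$, and we must show that the integral in \eqref{Laplace} has this order.

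The function $D$ vanishes on $[r_0,r_1]$. Every finite value of $\tilde\kappa_v$ is the capacity of a subset of $T_+$. Hence $D(r)\ge\epsilon\dist(r,[r_0,r_1])$, where $\epsilon>0$ depends only on the capacities. Also, $R$ is nonincreasing and $R(r')\le(1+|r-r'|)^{|T|}R(r)$. These facts give the upper bound.

Since $D\le C_v$ on $[r_0,r_0+1]$, the integral is at least $B^{-1}R(r_0)$. It remains to show that $R(r)\ge2^{-|T|}R(r_0)$ on the left half of $[r_0,r_1]$, when $r_0<r_1$. The factor of $R(r)$ indexed by $u\succ v$ is
\[
1+\big(\overline s_u-(r\vee\lambda_u)\big)^+,\qquad\lambda_u=\max_{v\prec u'\preceq u}\underline s_{u'}.
\]
If $\overline s_u\le r_0\vee\lambda_u$, this factor equals $1$ on $[r_0,r_1]$. If $\overline s_u\ge r_1$, it loses at most half its value on the left half of the interval.

The remaining case, $r_0\vee\lambda_u<\overline s_u<r_1$, cannot occur. In that case $\kappa_u$ has a downward jump at $\overline s_u$. For every $u'$ with $v\preceq u'\prec u$ we have $\overline s_u>\underline s_{u'}$. So, near $\overline s_u$, the function $\kappa_{u'}=\tilde\kappa_{u'}$ is the sum of the nonincreasing functions attached to the children of $u'$. The jump therefore passes up to $\tilde\kappa_v$. But $\tilde\kappa_v$ is constant on $[r_0,r_1)$, a contradiction.
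\end{proof}

\begin{remark}
In the two-level model with $\beta>0$,
\[
\kappa(s)=\min\big\{\theta_0+\alpha,\ (1+\theta/\beta)\,\#\{i:\beta\log N_i>s\}\big\}.
\]
If $\beta=0$, then $T_+=\{o\}$, and the theorem gives $P(\K_N=1)\asymp(1+\log N)^{-(\theta_0+\alpha)}$.
\end{remark}

\section{Exact Asymptotics and Conditional Limit Theorems}\label{Sec:Exact}

We now locate the loss of clusters. In Theorems \ref{Thm:Exact} and \ref{Thm:Visible}, all discounts are positive, and the samples {\em grow proportionally}: there is a set $\Sc\subseteq T$ containing the leaves such that
\begin{equation}\label{Proportional}
N_v/N\to w_v>0\quad\text{for }v\in\Sc,\qquad N_v=0\quad\text{for }v\notin\Sc.
\end{equation}
Cuts, ties and the function $J$ of \eqref{J} now refer to the heights $a_v=\sigma_v\I_{\{v\in\Sc\}}$. The typical order of $\K_N$ is $N^{\alpha_o\bar a}$. Constants may now depend on the given sequences of sample sizes and thresholds.

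The {\em deficit} of restaurant $v$ is
\[
\Delta_v=\sigma'_v\log(\xi_v^{\alpha_v}/Y_v)=\sigma_v\log\xi_v-\sigma'_v\log Y_v.
\]
It is of order one in a typical sample. For $0\le y<\bar a$, let
\[
\Pc=\Big\{x\in[0,\infty)^T:\ y+\sum_{u\preceq v}x_u\ge\sigma_v\text{ for all }v\in\Sc\Big\},
\]
and let $\Fc$ be the set of minimizers of $C\cdot x=\sum_vC_vx_v$ on $\Pc$. Since the capacities are positive, $\Fc$ is a nonempty compact polytope. On an affine space of dimension zero, Lebesgue measure means the unit mass.

\begin{theorem}\label{Thm:Exact}
Suppose that all discounts are positive and that \eqref{Proportional} holds. Let either $k\ge1$ be fixed and $y=0$, or $k\sim k_0N^{\alpha_oy}$ with $k_0>0$ and $0<y<\bar a$. Let $m$ be the number of vertices that are tied at some level $s\ge y$. Then there is a constant $A\in(0,\infty)$ such that
\[
P(\K_N\le k)\sim A\,N^{-J(y)}(\log N)^m.
\]
Moreover, $\min_{x\in\Pc}C\cdot x=J(y)$ and $\dim\Fc=m$. Conditionally on $\K_N\le k$, the vector $(\Delta_v/\log N)_{v\in T}$ converges in distribution to the uniform distribution on $\Fc$.
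\end{theorem}

\begin{proof}
Write $L=\log N$, $J^*=\min_\Pc C\cdot x$ and $m^*=\dim\Fc$. Let $E=(E_v)$ be independent exponential variables with rates $C_v$. We realize the counts in \eqref{RandomIndex} as functions of $E$ by setting
\[
Y_v=Q^v_{\xi_v}(e^{-C_vE_v}),
\]
where a superscript or subscript $v$ on the objects of Lemma \ref{Lem:Quantile} refers to the parameters of $v$.

{\em Step 1: a change of variables and domination.} The inequality in Lemma \ref{Lem:Quantile} says that $\Delta_v\le E_v+B$. A restaurant has at least as many customers as any of its children has tables. Hence, for $v\in\Sc$,
\[
\sum_{u\preceq v}\Delta_u\ge\sigma_v\log N_v-\alpha_o^{-1}\log\K_N.
\]
On $\{\K_N\le k\}$, adding a constant to $E_o$ therefore moves $E$ into $L\Pc$.

Hoffman's bound \cite{Hof52} states that the distance from a point to the solution set of a fixed consistent finite system of linear inequalities is at most a constant times the largest violation. Applied to $\Fc=\Pc\cap\{C\cdot x\le J^*\}$, it gives $\epsilon>0$ with $C\cdot x-J^*\ge\epsilon\dist(x,\Fc)$ on $\Pc$. Consequently,
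\begin{equation}\label{Sharp}
\K_N\le k\quad\Longrightarrow\quad C\cdot E-LJ^*\ge\epsilon\dist(E,L\Fc)-B.
\end{equation}

Decompose $z\in\R^T$ as $z'+z''$, with $z'$ parallel and $z''$ orthogonal to the affine hull $\aff\Fc$. Let $\pi(z')$ be the standard Gaussian density on the parallel space. For fixed $z'$, the map $(x,z'')\mapsto Lx+z'+z''$, with $x\in\aff\Fc$, is a bijection onto $\R^T$ with Jacobian $L^{m^*}$. Also $C\cdot x=J^*$ on $\aff\Fc$. Thus, for every bounded measurable function $\varphi$ of $E$,
\begin{equation}\label{Integral}
\frac{N^{J^*}}{L^{m^*}}\,\E[\varphi;\K_N\le k]
=\Big(\prod_vC_v\Big)\int_{\aff\Fc}\int_{\R^T}(\varphi\chi_N)(Lx+z)\,e^{-C\cdot z}\pi(z')\,dz\,dx.
\end{equation}
Here $\chi_N$ is the indicator of the set of values of $E$ in $(0,\infty)^T$ for which $\K_N\le k$. By \eqref{Sharp},
\[
\chi_N(Lx+z)e^{-C\cdot z}\pi(z')\le B\exp\Big(-\frac\epsilon2|z''|-\frac\epsilon2L\dist(x,\Fc)+\epsilon|z'|\Big)\pi(z').
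\]
For $L\ge1$, this provides an integrable bound that does not depend on $N$. It also shows that the integrand tends to zero when $x\notin\Fc$.

{\em Step 2: the pointwise limit.} Fix $x$ in the relative interior of $\Fc$, and take $E=Lx+z$. If $x_v=0$ and $z_v\le0$ for some $v$, then $\chi_N=0$ for all $N$. Assume from now on that this is not the case. Put
\[
r_v=y+\sum_{u\preceq v}x_u,\quad r'_v=r_v-x_v,\quad
\hat\xi_v=\frac{\xi_v}{N^{r_v/\sigma_v}},\quad\hat Y_v=\frac{Y_v}{N^{r'_v/\sigma'_v}},\quad q_v=e^{-C_vz_v}.
\]
Then
\[
\hat\xi_v=N_vN^{-r_v/\sigma_v}+\sum_{u\in\ch(v)}\hat Y_u,\qquad
e^{-C_vE_v}\xi_v^{\alpha_vc_v}=q_v\,\hat\xi_v^{\,\alpha_vc_v}N^{C_vr'_v}.
\]
Call $v$ {\em tight} if $v\in\Sc$ and $r_v=\sigma_v$. The term $N_vN^{-r_v/\sigma_v}$ tends to $w_v$ if $v$ is tight, and to zero otherwise. Call $v$ {\em active} if some $u\succeq v$ is tight.

If $v$ is inactive, then $x_v=0$, since otherwise we could lower $x_v$ within $\Pc$. In particular the root is active, because $0\notin\Pc$. For inactive $v$, induction from the leaves and Lemma \ref{Lem:Quantile}(1) give $\xi_v,Y_v\to\infty$, $\hat\xi_v,\hat Y_v\to0$ and $\Delta_v=O(1)$.

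For active $v$, we show by induction that $\hat\xi_v$ and $\hat Y_v$ have limits in $(0,\infty)$, for almost every $z$. Either $v$ is tight or it has an active child, so $\hat\xi_v\to\zeta_v\in(0,\infty)$. The limit $\zeta_v$ depends on $z$ only through $(z_u)_{u\succ v}$. Lemma \ref{Lem:Quantile} now gives
\begin{equation}\label{FourCases}
\lim_{N\to\infty}\hat Y_v=\begin{cases}
Q^v(q_v)\,\zeta_v^{\alpha_v}&\text{if }x_v=0,\ r'_v>0,\\
(\Gamma(c_v+1)q_v/g_v)^{1/c_v}\,\zeta_v^{\alpha_v}&\text{if }x_v>0,\ r'_v>0,\\
\min\{j:g_v\bar b^v_j>q_v\zeta_v^{\alpha_vc_v}\}&\text{if }x_v>0,\ r'_v=0,\\
Q^v_{\zeta_v}(q_v)&\text{if }x_v=0,\ r'_v=0.
\end{cases}
\end{equation}
In the third case we exclude countably many values of $z_v$ for each $(z_u)_{u\succ v}$, which is a null set of $z$. In the fourth case $\hat\xi_v=\xi_v$ is an integer, so it is eventually equal to $\zeta_v$. This completes the induction, and it shows that $\Delta_v=Lx_v+O(1)$ for all $v$.

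If $y=0$, then $\K_N=\hat Y_o$ is eventually constant. If $y>0$, the limit of $\hat Y_o=\K_N/N^{\alpha_oy}$ is strictly decreasing in $z_o$, so it equals $k_0$ only on a null set. In both cases $\chi_N(Lx+z)$ converges, for almost every $z$, to a limit $\chi(z)\in\{0,1\}$.

This limit does not depend on $x$. Indeed, the recursion above uses $x$ only through the set of defining inequalities of $\Pc$ that hold with equality at $x$. That set is constant on the relative interior of $\Fc$.

{\em Step 3: conclusion.} Take $\varphi=f(\Delta/L)$ in \eqref{Integral}, with $f$ bounded and continuous. Dominated convergence gives
\[
\frac{N^{J^*}}{L^{m^*}}\,\E[f(\Delta/L);\K_N\le k]\to A'\int_\Fc f(x)\,dx,\qquad
A'=\Big(\prod_vC_v\Big)\int_{\R^T}\chi(z)e^{-C\cdot z}\pi(z')\,dz<\infty.
\]
Fix positive, nonexceptional values of $z_v$ for $v\ne o$, and let $z_o\to\infty$. By \eqref{FourCases}, the limit of $\hat Y_o$ tends to $0$ if $y>0$, and is eventually $1$ if $y=0$. Hence $\chi=1$ on a set of positive measure, and $A'>0$. This proves the conditional limit theorem, and the asymptotic formula with $J^*$ and $m^*$ in place of $J(y)$ and $m$.

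Finally, $t_v=a_vL+O(1)$, so the sets $\{v:t_v>r\}$ and $\{v:a_v>r/L\}$ agree outside a set of $r$ of bounded measure. Since $\alpha_o^{-1}\log k=yL+O(1)$, Theorem \ref{Thm:Uniform} gives $P(\K_N\le k)\asymp N^{-J(y)}L^m$. Therefore $J^*=J(y)$ and $m^*=m$.
\end{proof}

The deficits are latent, but the cut also leaves a trace in the observations. Let $\Cc^*$ be the set of highest vertices $v$ with $\kappa^a_v(0)=C_v$. By \eqref{recursion}, it is a minimum cut at level $0$. Every vertex $v$ of any minimum cut at this level satisfies $\kappa^a_v(0)=C_v$, since otherwise it could be replaced by a cheaper set. Thus $\Cc^*$ is the {\em highest minimum cut}. For $i\in\Sc$, let $i^*$ be the unique vertex of $\Cc^*$ with $i^*\preceq i$.

\begin{theorem}\label{Thm:Visible}
Suppose that all discounts are positive and that \eqref{Proportional} holds. Fix $k\ge2$ and $i,j\in\Sc$, possibly equal. Then $P(X_{i,1}=X_{j,2}\mid\K_N\le k)$ tends to $1$ if $i^*=j^*$, and its upper limit is less than $1$ if $i^*\ne j^*$.
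\end{theorem}

\begin{proof}
We keep the notation of the previous proof, with $y=0$. For $x\in\Pc$, the set $\Cc_s(x)=\{v:r'_v\le s<r_v\}$ is a cut at level $s$, and
\[
C\cdot x=\int_0^\infty\sum_{v\in\Cc_s(x)}C_v\,ds.
\]
For $x\in\Fc$, this equals $\int_0^\infty\kappa^a$. By right-continuity, $\Cc_0(x)$ is then a minimum cut at level $0$. It consists of the highest vertices with $x_v>0$, so $x$ vanishes strictly above $\Cc^*$.

Each path from $o$ to a vertex of $\Sc$ meets each of $\Cc^*$ and $\Cc_0(x)$ exactly once. Hence $x+\epsilon(\I_{\Cc^*}-\I_{\Cc_0(x)})\in\Fc$ for small $\epsilon>0$. It follows that, on the relative interior of $\Fc$, every $v\in\Cc^*$ has $x_v>0$ and $r'_v=0$. This is the third case of \eqref{FourCases}. Apply dominated convergence in \eqref{Integral} with $\varphi=\I_{\{Y_v>M\}}$ and with $\varphi=\I_{\{\xi_v\le M\}}$. We find that, conditionally on $\K_N\le k$,
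\begin{equation}\label{Bottleneck}
Y_v\text{ is bounded in probability and }\xi_v\to\infty\text{ in probability},\qquad v\in\Cc^*.
\end{equation}

{\em Case $i^*=j^*=v$.} Given $\xi_v=n$ and $Y_v=l$, the seating at $v$ is exchangeable. It is independent of the seatings below $v$ and of $\K_N$, jointly. By \eqref{EPPF}, its table sizes, in random order, are $l$ independent Sibuya variables conditioned on $W_l=n$. By \eqref{renewal} and \eqref{bigjump}, $P(W_l=n)\sim lp_\alpha(n)$ for fixed $l$. For $n>2M$, the probability that one table seats at least $n-M$ customers is therefore
\[
\frac{l}{P(W_l=n)}\sum_{h=0}^MP(W_{l-1}=h)\,p_\alpha(n-h)\longrightarrow P(W_{l-1}\le M).
\]
Letting $M\to\infty$ shows that two specified customers share a table with probability tending to one. Apply this, together with \eqref{Bottleneck}, to the customers of $v$ that represent the two observations.

{\em Case $i^*\ne j^*$.} Here $o\notin\Cc^*$. By \eqref{Bottleneck}, there is $M$ such that the event $\{\sum_{v\in\Cc^*}Y_v\le M\}$ has probability at least $\frac12P(\K_N\le k)$ for large $N$. On this event, each restaurant strictly above $\Cc^*$ has at most $M$ customers. By \eqref{EPPF}, each of its possible seatings has probability bounded below. Condition on all seatings at or below $\Cc^*$. With probability at least some $\epsilon>0$, all remaining restaurants other than the root seat their customers separately, and the root uses exactly two tables that separate the two observations. Hence
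\[
P(X_{i,1}\ne X_{j,2},\ \K_N\le k)\ge\tfrac\epsilon2P(\K_N\le k).\qedhere
\]
\end{proof}

\begin{remark}
A minimum cut need not lie in one generation. Let all discounts be $1/2$, and let the root have concentration $10$. Give it two children $u$ and $v$ of concentration $5/2$, carrying two and three leaves respectively. The leaves have concentration $0$ and hold all the observations. The capacities in the three generations are $21/2$, $6$ and $2$. Then $\Cc^*$ consists of $v$ and the two leaves of $u$, and $v$ is the only tied vertex. For fixed $k$, we get $P(\K_N\le k)\sim AN^{-5/2}\log N$.
\end{remark}

For two levels the constants can be computed, and the root may be a Dirichlet process. The capacities of the root and of the set of leaves are
\[
\rho=\theta_0+\alpha,\qquad\gamma=d(1+\theta/\beta).
\]
Write $\xi=\xi_o$ for the total number of first-level tables. By \eqref{diversity}, $\xi/N^\beta\to\eta=\sum_iw_i^\beta S_{\beta,\theta,i}$, where the $S_{\beta,\theta,i}$ are independent copies of $S_{\beta,\theta}$. Put
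\[
g_0=\frac{\Gamma(1+\theta_0)}{\Gamma(1-\alpha)},\qquad A_0=\prod_{i=1}^d\frac{\Gamma(1+\theta)}{\Gamma(1-\beta)\,w_i^{\theta+\beta}}.
\]

\begin{proposition}\label{Prop:TwoLevel}
Consider the two-level model with $\alpha\in[0,1)$, $\beta\in(0,1)$ and $N_i/N\to w_i>0$.
\begin{enumerate}
\item If $\rho<\gamma$, then $P(\K_N=1)\sim g_0\E[\eta^{-\rho}]N^{-\beta\rho}$. Given $\K_N=1$, the law of $\xi/N^\beta$ converges to the law of $\eta$ tilted by $\eta^{-\rho}$.
\item If $\rho=\gamma$, then $P(\K_N=1)\sim\frac{g_0A_0\beta}{\Gamma(\gamma)}N^{-\beta\gamma}\log N$. Given $\K_N=1$, the law of $\log\xi/\log N$ converges to the uniform law on $[0,\beta]$.
\item If $\rho>\gamma$, then
\[
P(\K_N=1)\sim g_0A_0\frac{\Gamma(d-\alpha)\Gamma(\rho-\gamma)}{\Gamma(\rho)\Gamma(d+\theta_0-\gamma)}N^{-\beta\gamma}.
\]
Given $\K_N=1$, the law of $\xi-d$ converges to the law with weights proportional to $(\gamma)^{(j)}(d-\alpha)^{(j)}/\big(j!\,(d+\theta_0)^{(j)}\big)$, $j\ge0$.
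\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{EPPF}, $P(\K_N=1\mid\xi)=f(\xi)$, where
\[
f(n)=\frac{(1-\alpha)^{(n-1)}}{(1+\theta_0)^{(n-1)}}\sim g_0n^{-\rho},\qquad f(n)-f(n+1)=\frac{\rho f(n)}{n+\theta_0}.
\]
Lemma \ref{Lem:Single}(1) compares the law of each $Y_i$ with the measure whose generating function is $z(1-z)^{-(1+\theta/\beta)}$. Convolution preserves inequalities between distribution functions on an initial segment. Hence
\begin{equation}\label{XiTail}
P(\xi\le d+j)\sim A_0N^{-\beta\gamma}\frac{(\gamma+1)^{(j)}}{j!},\qquad P(\xi\le n)\le B\min\{1,(n/N^\beta)^\gamma\},
\end{equation}
the first uniformly in $0\le j\le N^\beta/\log N$, and the second for all $n\ge1$.

{\em Case (1).} By the second estimate, $N^{\beta\rho}f(\xi)$ is uniformly integrable. It converges to $g_0\eta^{-\rho}$, which gives both claims.

{\em Case (2).} Summation by parts gives
\[
\E[f(\xi);\xi\le M]=\sum_{n<M}\frac{\rho f(n)}{n+\theta_0}P(\xi\le n)+f(M)P(\xi\le M).
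\]
The last term is $O(N^{-\beta\gamma})$. For large $n\le N^\beta/\log N$, the summand is asymptotic to $g_0A_0N^{-\beta\gamma}/(n\Gamma(\gamma))$. All larger $n$ together contribute $O(N^{-\beta\gamma}\log\log N)$. Let $M\to\infty$ for the first claim, and take $M=\lfloor N^s\rfloor$ with $0<s<\beta$ for the second.

{\em Case (3).} Now \eqref{XiTail} gives $\E[f(\xi);\xi>M]\le BN^{-\beta\gamma}M^{\gamma-\rho}$. For fixed $j$, it also gives
\[
N^{\beta\gamma}P(\K_N=1,\ \xi=d+j)\to A_0f(d)\frac{(\gamma)^{(j)}(d-\alpha)^{(j)}}{j!\,(d+\theta_0)^{(j)}}.
\]
By Gauss's hypergeometric theorem, the last fractions sum over $j\ge0$ to
\[
\frac{\Gamma(d+\theta_0)\Gamma(\rho-\gamma)}{\Gamma(d+\theta_0-\gamma)\Gamma(\rho)}.
\]
Since $f(d)=g_0\Gamma(d-\alpha)/\Gamma(d+\theta_0)$, both claims follow.
\end{proof}

\section{Large Deviation Principles}\label{Sec:LDP}

We return to arbitrary discounts. Assume that there is a speed $L=L(N)\to\infty$ such that
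\begin{equation}\label{Growth}
t_v/L\to a_v\in[0,\infty)\quad\text{for all }v\in T_+,\qquad\bar a>0.
\end{equation}
Under \eqref{Proportional}, this holds with $L=\log N$ if $\Sc$ meets $T_+$, and with an iterated logarithm of $N$ otherwise. For $x,\mu\ge0$, let
\[
H(x,\mu)=x\log(x/\mu)-x+\mu,
\]
with $H(0,\mu)=\mu$ and $H(x,0)=\infty$ for $x>0$. Recall that, under $\EPM(0,\theta)$, the ratio $K_n/\log n$ satisfies a large deviation principle with speed $\log n$ and rate function $H(\cdot,\theta)$ \cite{FH98}.

\begin{theorem}\label{Thm:LDP}
Assume \eqref{Growth}, and let $J$ be given by \eqref{J}. The following large deviation principles hold on $[0,\infty)$ with speed $L$.
\begin{enumerate}
\item If $\alpha_o>0$, then $\log\K_N/(\alpha_oL)$ has rate function equal to $J$ on $[0,\bar a]$ and to $\infty$ elsewhere.
\item If $\alpha_o=0$, then $\K_N/L$ has rate function
\[
I(x)=\min_{0\le y\le\bar a}\{J(y)+H(x,\theta_oy)\}.
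\]
If $\kappa^a=\theta_o$ on $[0,\bar a)$, then $I(x)=H(x,\theta_o\bar a)$. Otherwise, each interval $(y_1,y_2)\subseteq(0,\bar a)$ on which $\kappa^a$ has a constant value $q<\theta_o$ produces an affine piece
\[
I(x)=J(y_1)+qy_1+x\log(1-q/\theta_o),\qquad(\theta_o-q)y_1<x<(\theta_o-q)y_2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The sets $\{v:t_v>r\}$ and $\{v:a_v>r/L\}$ agree outside a set of $r$ of measure $o(L)$, and $\ell_v(0)=O(L)$. Hence
\begin{equation}\label{PsiLimit}
L^{-1}\log\Psi(Ly)\to-J(y)\qquad\text{uniformly in }y\ge0.
\end{equation}
Also $\log\bar\xi_o\sim\bar aL$. By Lemma \ref{Lem:Moments}, $\log\xi_o/L\to\bar a$ in probability, and $P(\log\xi_o>(\bar a+\epsilon)L)$ is superexponentially small in $L$ for every $\epsilon>0$.

{\em Case (1).} Theorem \ref{Thm:Uniform} and \eqref{PsiLimit} give
\[
L^{-1}\log P(\log\K_N\le\alpha_oyL)\to-J(y),\qquad y\ge0.
\]
By Lemma \ref{Lem:Moments}, $P(\log\K_N>\alpha_o(\bar a+\epsilon)L)$ is superexponentially small. The upper bound for a closed set follows by covering it with two half-lines. Since $J$ is continuous and strictly decreasing on $[0,\bar a]$, the lower bound for an open set follows by writing the probability of a small interval as a difference of two tail probabilities.

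{\em Case (2).} The function being minimized is jointly convex and lower semicontinuous. So $I$ is finite, convex and continuous on $[0,\infty)$. It vanishes only at $\theta_o\bar a$, and is therefore strictly monotone on each side of this point. As in Case (1), it suffices to find the exponents of the two tails.

Let $0<x\le\theta_o\bar a$ and $k=\lfloor xL\rfloor$. By Cram\'er's theorem, $G_{k-1}/L$ satisfies a large deviation principle with speed $L$ and good rate function $y\mapsto H(x,\theta_oy)$. The function $J$ is bounded and continuous. Thus Theorem \ref{Thm:Uniform}, \eqref{PsiLimit} and Varadhan's lemma \cite[Theorem 4.3.1]{DZ98} give
\[
-L^{-1}\log P(\K_N\le xL)\to\inf_{y\ge0}\{J(y)+H(x,\theta_oy)\}=I(x).
\]
The last equality holds because the expression in braces increases for $y\ge\bar a$.

Let $x>\theta_o\bar a$, and put $n_\pm=\lfloor e^{(\bar a\pm\epsilon)L}\rfloor$. The process $K^o$ is nondecreasing and independent of $\xi_o$, so
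\[
P(\xi_o\ge n_-)P(K^o_{n_-}\ge xL)\le P(\K_N\ge xL)\le P(K^o_{n_+}\ge xL)+P(\xi_o>n_+).
\]
Applying the single-level principle and letting $\epsilon\to0$ gives the exponent $H(x,\theta_o\bar a)$. This equals $I(x)$, since both terms in the minimum decrease in $y$.

Finally, the derivative in $y$ of the convex function $J(y)+H(x,\theta_oy)$ is $\theta_o-\kappa^a(y)-x/y$ wherever it exists, and $\kappa^a\le C_o=\theta_o$. If $\kappa^a=\theta_o$ on $[0,\bar a)$, the minimum is attained at $\bar a$. If $\kappa^a=q<\theta_o$ near $y=x/(\theta_o-q)$, the minimum is attained at that point. Substitution gives the stated formulas.
\end{proof}

\begin{corollary}\label{Cor:Correction}
Consider the two-level model with $\alpha=0$, $\beta\in(0,1)$ and $N_i/N\to w_i>0$. Let $\gamma=d(1+\theta/\beta)$ and $x_c=\beta(\theta_0-\gamma)^+$. Then $\K_N/\log N$ satisfies a large deviation principle with speed $\log N$ and rate function
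\[
I(x)=\begin{cases}
d(\theta+\beta)+x\log(1-\gamma/\theta_0),&0\le x<x_c,\\[2pt]
x\log\dfrac{x}{\beta\theta_0}-x+\beta\theta_0,&x\ge x_c.
\end{cases}
\]
\end{corollary}

\begin{proof}
Here $\bar a=\beta$ and $\kappa^a=\min\{\theta_0,\gamma\}$ on $[0,\beta)$. The minimum in Theorem \ref{Thm:LDP}(2) is attained at $y=x/(\theta_0-\gamma)$ if $x<x_c$, and at $y=\beta$ otherwise.
\end{proof}

\begin{remark}
In \cite[Theorem 5.3(2)]{FFP25}, the second expression is stated for all $x\ge0$ and all $\theta_0>0$. Its failure for $\theta_0>\gamma$ can be checked directly. It would imply $P(\K_N\le d)\le N^{-\beta\theta_0+o(1)}$, whereas \eqref{EPPF} gives
\[
P(\K_N\le d)\ge P(\xi=d)=\prod_{i=1}^d\frac{(1-\beta)^{(N_i-1)}}{(1+\theta)^{(N_i-1)}}\sim A_0N^{-\beta\gamma}.
\]
The proof there applies dominated convergence to all negative moments of $\xi/N^\beta$. By \eqref{XiTail}, the moment of order $-p$ stays bounded only for $p<\gamma$.
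\end{remark}

\section{Discussion and Final Remarks}\label{Sec:Final}

\subsection{The Role of the Concentration Parameters}

With positive discounts, the concentrations and the number of groups do not affect the growth exponent of $\K_N$. They do affect the exponent of its lower tail. If all vertices have the same parameters, or if all concentrations vanish, then \eqref{capacity} shows that the root is the only minimum cut at every level below the largest height. The other phases occur when the concentration at the root is large compared with those below it. In the two-level model with $\beta>0$ and proportionally growing samples, raising $\theta_0$ beyond $\gamma-\alpha$ no longer changes the exponent of $P(\K_N=1)$, because it is then cheaper for every group to have few tables.

\subsection{Open Problems}

Theorem \ref{Thm:Exact} assumes positive discounts. On a general tree with Dirichlet vertices, we have determined the lower tail only up to constant factors. Those factors are not uniform in the tree or in the parameters, so our results do not cover a growing number of groups or the window around a tie. It would also be natural to treat hierarchies in which a base measure is a mixture of several parents. There we expect minimum cuts of a directed acyclic graph to play the same role.

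\end{document}
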